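\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tE}{\widetilde{E}}

\begin{document}
\title{Sum-networks from undirected graphs: capacity from one inclusion-exclusion identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two families of sum-networks that Tripathy and Ramamoorthy constructed from a simple undirected graph. They showed that such a network, with $n$ sources and $b$ bottleneck edges of capacity $\alpha$, has zero-error computation rate at most $\alpha b/n$, and that a linear code attains this rate if certain integer constraints are feasible. We give a short proof of both statements over every finite field. A triangular change of variables writes the demand of each terminal as an inclusion-exclusion sum. Solving this identity for the new variables gives the upper bound, and evaluating it gives all the decoders. Combined with Hall's theorem, the same argument determines the capacity of both constructions, including when the integer constraints are infeasible.
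\end{abstract}

\section{Introduction}

A sum-network is a directed acyclic network in which every terminal has to compute the finite field sum of the messages held by the sources. It is one of the basic models of function computation by network coding \cite{appuFKZ11,ramamoorthy08,ramamoorthyL13,raiD12}. With two sources or two terminals, a path between every source and every terminal suffices for unit rate \cite{ramamoorthy08}. This fails with three of each \cite{ramamoorthyL13}, and in general the problem is at least as hard as multiple unicast \cite{raiD12}. Families whose capacity can be found exactly are therefore of interest.

Rai and Das \cite{raiD13} showed that every positive rational number is the capacity of a sum-network. Tripathy and Ramamoorthy \cite{tripathyR14} generalized their construction and obtained much smaller networks for many rates. They build a network from an undirected graph, either directly (Construction 1) or with an additional source attached along a shortest cycle (Construction 2). Their main result is an upper bound on the rate \cite[Theorem 1 and Remark 1]{tripathyR14}, together with linear codes that meet it under a feasibility condition \cite[Theorems 2 and 3]{tripathyR14}. The bound comes from an elimination that treats edges and vertices on and off the cycle separately, and each of the two codes is verified terminal by terminal. Later work \cite{tripathyR15,tripathyR18} extends the approach to designs and other incidence structures.

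In this work we derive the bound and both codes from a single identity. The identity is of a familiar kind. It is an instance of the factorization of meet matrices due to Wilf and Lindstr\"om \cite{wilf68,lindstrom69}, applied to an intersection matrix of the type in Knill's unimodularity theorem \cite{knill16,knill19}. We prove it directly and do not use those results.

\subsection{Main Contributions}
\noindent $\bullet~$ We prove the upper bound of \cite{tripathyR14} for all zero-error codes, linear or not, and its achievability under the feasibility condition of \cite{tripathyR14} (Theorems \ref{thm:upper} and \ref{thm:achiev}). One argument covers both constructions, all three types of terminals, every finite field and every integer edge capacity. It relies on no outside result.

\noindent $\bullet~$ Adding Hall's theorem, we obtain the exact capacity of both constructions without the feasibility condition (Theorem \ref{thm:exact}). In particular, that condition is necessary as well as sufficient for the bound to be tight.

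Section \ref{sec:setup} fixes the model and Section \ref{sec:constr} contains the networks and the proofs. Section \ref{sec:comp} compares the argument with earlier ones and revisits the examples of \cite{raiD13,tripathyR14}. Section \ref{sec:concl} concludes.

\section{Problem formulation}
\label{sec:setup}
We use the model of \cite{tripathyR14}. Let $\mathcal{A}$ be a finite field and $G$ a directed acyclic network. An edge of capacity $\alpha$, where $\alpha$ is a positive integer, stands for $\alpha$ parallel unit-capacity edges.

In an $(r,l)$ network code, each source holds a message in $\mathcal{A}^r$ and each edge of capacity $\alpha$ carries a vector in $\mathcal{A}^{\alpha l}$. An edge leaving a source carries a function of the message of that source. Any other edge carries a function of the vectors entering its tail. The code is an $(r,l)$ \emph{solution} if, for all values of the messages, each terminal decodes the sum of all the messages from the vectors it receives. It is \emph{linear} if all its encoding and decoding functions are linear. The \emph{capacity} of $G$ is the supremum of the rate $r/l$ over all solutions.

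\section{Construction and capacity of the sum-networks}
\label{sec:constr}

\subsection{Constructions 1 and 2}
Let $\tG=(\tV,\tE)$ be a simple graph with $b=|\tV|\geq 1$ vertices. We index the sources by subsets of $\tV$, which we call \emph{cells}.
\begin{itemize}
\item In Construction 1, the cells are the vertices $\{i\}$ and the edges $\{i,j\}$ of $\tG$.
\item In Construction 2, which requires $\tG$ to contain a cycle, there is one more cell: the vertex set $C$ of a fixed chordless cycle.
\end{itemize}
The shortest cycle used in \cite{tripathyR14} is chordless, since a chord would give a shorter one. The letters $\beta,\gamma$ always denote cells, and $n$ is the number of cells. Thus $n=|\tV|+|\tE|$ in Construction 1 and $n=|\tV|+|\tE|+1$ in Construction 2.

The sum-network $G$ has the following parts, and all its edges have capacity $\alpha$.
\begin{enumerate}
\item There is a bottleneck edge $e_i$ for each $i\in\tV$.
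\item There is a source with message $X_\gamma$ for each cell $\gamma$. It has an edge to $\text{tail}(e_i)$ for each $i\in\gamma$.
\item There is a terminal for each vertex $i$, one for each edge $\{i,j\}$, and one further terminal $t_\star$. Their \emph{windows} are $\{i\}$, $\{i,j\}$ and $\tV$ respectively. A terminal with window $W$ has an edge from $\text{head}(e_i)$ for each $i\in W$, and a direct edge from each source whose cell is disjoint from $W$.
\end{enumerate}
These are the networks of \cite{tripathyR14}, where $X_C$ is called $X_\star$ and $\{X_\gamma : i\in\gamma\}$ is called $A_i$.

For a cell $\beta$ and a window $W$, define
\begin{equation}
\label{eq:def}
Y_\beta=\sum_{\gamma\supseteq\beta}X_\gamma,
\qquad
Z_W=\sum_{\gamma\cap W\neq\emptyset}X_\gamma .
\end{equation}
So $Z_W$ is the part of the sum that is not available on the direct edges of the terminal. Give each cell a sign: $\epsilon_\beta=-1$ if $\beta$ is an edge, and $\epsilon_\beta=1$ otherwise.

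\begin{lemma}
\label{lem:id}
For every window $W$,
\begin{equation}
\label{eq:id}
Z_W=\sum_{\beta\subseteq W}\epsilon_\beta Y_\beta .
\end{equation}
\end{lemma}
\begin{proof}
The coefficient of $X_\gamma$ on the right is the sum of the signs of the cells contained in $\gamma\cap W$. This set is empty or a cell, because it equals $\gamma$ if $W=\tV$ and otherwise lies within a vertex or an edge. The sum of signs is $0$ for the empty set. It is $1$ for a vertex, $2-1=1$ for an edge, and $|C|-|C|+1=1$ for the chordless cycle.
\end{proof}

\subsection{Upper bound on the capacity of $G$}
Given a code, let $\phi_i(X)$ be the vector on $e_i$ when the messages are $X=(X_\gamma)$, and let $\Phi=(\phi_i)_{i\in\tV}$. Note that $\phi_i$ depends only on those $X_\gamma$ with $i\in\gamma$.

\begin{theorem}
\label{thm:upper}
In either construction, the map $\Phi$ of any $(r,l)$ solution is injective, and hence $r/l\leq \alpha b/n$.
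\end{theorem}
\begin{proof}
Take a terminal with window $W$, and replace by zero every message whose cell is disjoint from $W$. The vectors $\phi_i(X)$, $i\in W$, do not change, the direct edges now carry constants, and the sum to be decoded becomes $Z_W$. Hence $\Phi(X)$ determines $Z_W$.

Apply \eqref{eq:id} to the vertices, then to the edges, and then, in Construction 2, to $W=\tV$. Each equation contains exactly one new $Y_\beta$, with coefficient $\pm1$, so $\Phi(X)$ determines every $Y_\beta$. Going from larger cells to smaller ones, it then determines every $X_\beta=Y_\beta-\sum_{\gamma\supsetneq\beta}X_\gamma$. Thus $\Phi$ is an injection from $\mathcal{A}^{rn}$ to $\mathcal{A}^{\alpha lb}$, and $rn\leq\alpha lb$.
\end{proof}

\subsection{Achievability scheme for $G$}
An $(r,l)$ \emph{allocation} assigns each of the $r$ components of each $Y_\beta$ to a vertex of $\beta$, in such a way that no vertex receives more than $\alpha l$ components.

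\begin{lemma}
\label{lem:alloc}
If an $(r,l)$ allocation exists, then $G$ has a linear $(r,l)$ solution.
\end{lemma}
\begin{proof}
All of $Y_{\{i\}}$ is assigned to $i$, so $r\leq\alpha l$ and each source can send its message uncoded on all its edges. If $i\in\beta$, then $\text{tail}(e_i)$ receives every summand of $Y_\beta$. Let $e_i$ carry the components assigned to $i$, and let $\text{head}(e_i)$ forward them; unused positions are set to zero. A terminal with window $W$ then receives $Y_\beta$ for every $\beta\subseteq W$. It evaluates \eqref{eq:id} and adds the messages on its direct edges.
\end{proof}

The conditions CODE-FEAS-1 and CODE-FEAS-2 of \cite{tripathyR14} ask for non-negative integers $m_{ij}$ and $m_{ji}$, for each edge $\{i,j\}$, such that
\begin{equation}
\label{eq:feas}\tag{FEAS}
\begin{aligned}
& m_{ij}+m_{ji}=b && \text{for } \{i,j\}\in\tE,\\
& w_i:=n-b-\textstyle\sum_{j}m_{ij}\geq0 && \text{for } i\in\tV,\\
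& \textstyle\sum_{i\in C}w_i\geq b && \text{(Construction 2)}.
\end{aligned}
\end{equation}
In the second line, $j$ runs over the neighbors of $i$.

\begin{theorem}
\label{thm:achiev}
In either construction, if \eqref{eq:feas} is feasible, then $G$ has a linear $(\alpha b,n)$ solution and its capacity is $\alpha b/n$.
\end{theorem}
\begin{proof}
Assign to vertex $i$ all $\alpha b$ components of $Y_{\{i\}}$. Split the $\alpha b$ components of $Y_{\{i,j\}}$ by giving $\alpha m_{ij}$ to $i$ and $\alpha m_{ji}$ to $j$. This leaves $\alpha w_i$ of the $\alpha n$ positions at $i$ free. In Construction 2, the $\alpha b$ components of $Y_C$ fit into the free positions at the vertices of $C$. Now apply Lemma \ref{lem:alloc} and Theorem \ref{thm:upper}.
\end{proof}

This completes the proof of \cite[Theorems 1--3]{tripathyR14}.

\subsection{Capacity without the feasibility condition}
For this extension we use Hall's theorem \cite{hall35}: a finite bipartite graph has a matching that covers one side if and only if every set of $k$ vertices on that side has at least $k$ neighbors, for all $k$. For $U\subseteq\tV$, let $n(U)$ be the number of cells contained in $U$.

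\begin{theorem}
\label{thm:exact}
In either construction, $G$ has an $(r,l)$ solution if and only if
\begin{equation}
\label{eq:hall}
r\,n(U)\leq\alpha l\,|U| \quad\text{for all } U\subseteq\tV,
\end{equation}
and in that case it has a linear one. Hence the capacity of $G$ over every finite field is
\begin{equation}
\label{eq:cap}
\alpha\min_{\emptyset\neq U\subseteq\tV}\frac{|U|}{n(U)} .
\end{equation}
It equals $\alpha b/n$ if and only if \eqref{eq:feas} is feasible.
\end{theorem}
\begin{proof}
Given a solution, restrict the injective map $\Phi$ to inputs with $X_\gamma=0$ for all $\gamma\not\subseteq U$. There are $|\mathcal{A}|^{r\,n(U)}$ such inputs, and $\phi_i$ is constant on them for $i\notin U$. This gives \eqref{eq:hall}.

Conversely, assume \eqref{eq:hall}. Give each vertex $\alpha l$ positions, and join each component of $Y_\beta$ to all positions at the vertices of $\beta$. A set of components whose cells have union $U$ has at most $r\,n(U)$ members and exactly $\alpha l|U|$ neighbors. Hall's theorem gives an allocation, and Lemma \ref{lem:alloc} gives a linear solution. Formula \eqref{eq:cap} follows.

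If \eqref{eq:cap} equals $\alpha b/n$, then \eqref{eq:hall} holds with $(\alpha,r,l)$ replaced by $(1,b,n)$. In the resulting allocation, let $m_{ij}$ count the components of $Y_{\{i,j\}}$ assigned to $i$. Then $w_i$ counts the positions at $i$ that are empty or hold a component of $Y_C$, so \eqref{eq:feas} holds. The other direction is Theorem \ref{thm:achiev}.
\end{proof}

Formula \eqref{eq:cap} reduces feasibility to counting edges. The first part of the next claim is \cite[Claim 2]{tripathyR14}, whose proof there uses Euler tours. We prove both parts in the Appendix.

\begin{claim}
\label{claim:reg}
Condition \eqref{eq:feas} is feasible in Construction 1 if $\tG$ is regular or biregular bipartite, with positive degrees. It is feasible in Construction 2 if $\tG$ is regular and $2$-edge-connected.
\end{claim}

\begin{remark}
\label{rem:char}
The identity also explains why chords can make the capacity depend on the field. Let $C$ be any set of at least three vertices, spanning $k$ edges, and put $\epsilon_C=1-|C|+k$. The signed count for $C$ in Lemma \ref{lem:id} is again $1$, so \eqref{eq:id} holds. (The same factor occurs in \cite[Proposition 1]{knill19}.) If $\epsilon_C\neq0$ in $\mathcal{A}$, we can still solve for $Y_C$, and Theorems \ref{thm:upper}--\ref{thm:exact} hold as stated. If $\epsilon_C=0$ in $\mathcal{A}$, the capacity is that of Construction 1. It is no larger, because we may fix $X_C=0$. It is no smaller, because $Y_C$ drops out of \eqref{eq:id} and need not be allocated.
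\end{remark}

\section{Comparison with existing results}
\label{sec:comp}
The closest work is \cite{tripathyR14}, and we retain three of its ideas. The bottlenecks reveal partial sums; the bound follows by recovering all the messages and counting; and an optimal code divides certain vectors among the bottlenecks. Indeed, the $Y_\beta$ are the vectors that its codes transmit. The simplification comes from using them as coordinates in the converse as well, and from seeing that all the terminals obey the same formula \eqref{eq:id}.

In the converse, \cite{tripathyR14} uses two partial sum lemmas and then two rounds of elimination, each with separate cases on and off the cycle. It then recombines the results to isolate $X_\star$. The partial sum lemmas of \cite{tripathyR15,tripathyR18} are proved through entropy and conditional independence. Here one substitution of zeros gives all the partial sums, and the elimination is replaced by the triangular form of \eqref{eq:id}. The structure of the cycle enters only through the count $|C|-|C|+1=1$.

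For achievability, \cite{tripathyR14} gives two encoders, a decoder for each type of terminal, and a replication argument for $\alpha>1$. Here no further decoding calculation is needed, since the identity used in the converse is already the decoder.

Theorem \ref{thm:exact} is a by-product, and we claim no priority for its Construction 1 case. The normal sum-network of a graph in \cite{tripathyR18} is Construction 1 without $t_\star$. We credit to that work the ideas of bounding the rate through a subset of the bottlenecks and of obtaining codes from integral matrices with prescribed row and column sums. Our use of Hall's theorem is the standard argument for orientations with bounded in-degree (cf.\ \cite{hakimi65}).

\begin{example}
Write a positive rational number as $p/q$ with $q\geq2$. Construction 1 on $K_{2q-1}$ has $n=bq$. With $\alpha=p$, Claim \ref{claim:reg} gives capacity $p/q$, which is the result of \cite{raiD13}. With $\alpha=1$, the claim gives $8/23$ for Construction 1 on $K_{3,5}$ and $10/26=5/13$ for Construction 2 on the Petersen graph, as found in \cite{tripathyR14}.
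\end{example}

\begin{example}
Let $\tG$ be $K_4$ with one edge removed, and let $\alpha=1$. If $C$ is a triangle, the largest values of $n(U)$ for $|U|=1,2,3,4$ are $1,3,7,10$, so the capacity is $2/5$. If instead $C=\tV$, then $\epsilon_C=2$ in Remark \ref{rem:char}. The capacity is then $4/9$ in characteristic $2$ and $4/10$ otherwise. This recovers the example in the Appendix of \cite{tripathyR14} without its code tables.
\end{example}

\begin{example}
Let $\tG$ be $K_4$ with a pendant edge, and use Construction 1 with $\alpha=1$. Theorem \ref{thm:upper} gives the bound $5/12$. The minimum in \eqref{eq:cap} is attained on the $K_4$, so the capacity is $2/5$ and \eqref{eq:feas} is infeasible.
\end{example}

\section{Conclusions and future work}
\label{sec:concl}
For the sum-networks of \cite{tripathyR14}, the upper bound and the optimal codes follow from one inclusion-exclusion identity, and deciding whether an $(r,l)$ solution exists is a bipartite matching problem. The proof uses the fact that a cell meets a window in a cell or not at all. For general incidence structures this can fail, as two blocks may share several points. It would be interesting to know for which of them the capacity is still given by a matching condition.

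\section*{Appendix}
\noindent {\it Proof of Claim \ref{claim:reg}}.\\
By Theorem \ref{thm:exact}, it suffices to show that $n(U)/|U|$ is largest at $U=\tV$. Let $k(U)$ be the number of edges inside $U$.

In a regular or biregular bipartite graph with positive degrees, $1/\deg(i)+1/\deg(j)$ has the same value $c>0$ for all edges $\{i,j\}$. Summing over the edges inside $U$ gives $c\,k(U)\leq|U|$, with equality for $U=\tV$. In Construction 1 we have $n(U)=|U|+k(U)$, and the first part follows.

If $\tG$ is $d$-regular and $2$-edge-connected, at least two edges leave every nonempty $U\neq\tV$, so $2k(U)\leq d|U|-2$. In Construction 2 this gives
\begin{equation*}
\frac{n(U)}{|U|}\leq\frac{|U|+k(U)+1}{|U|}\leq1+\frac d2<\frac nb ,
\end{equation*}
which proves the second part. \hfill$\square$

\end{document}
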